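# The minimax complexity of an arbitrary block-coordinate update rule, with an optimal multilevel forward-backward algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flexible block-coordinate methods let the user decide in advance which blocks are updated at each iteration. Their convergence is known, but not how much a given choice is worth. We answer this question for convex composite problems. To every update rule we attach a number $\Delta$, the value of an explicit convex program. We prove that the best worst-case error of a first-order method following the rule lies between $\Delta^2/50$ and $64\Delta^2$. No assumption is made on the rule, and the constants do not depend on the number of blocks. The upper bound is attained by a new accelerated forward-backward algorithm. On regularized least squares, it is deterministic and uses one partial gradient and one proximity operator per block update. It follows that hierarchical rules are optimal, up to a constant, among all prescribed rules. In a model of wavelet deblurring, the W-cycle is optimal, while FISTA and every V-cycle are slower by a power of the number of pixels.

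## 1 Introduction

We study the problem

$$
\widehat{\mathbf x}\in\operatorname*{Argmin}_{\mathbf x=(x_1,\dots,x_L)\in\mathcal H}\ \Psi(\mathbf x):=f(\mathbf x)+\sum_{\ell=1}^L g_\ell(x_\ell),\tag{1}
$$

where $\mathcal H=\mathcal H_1\oplus\dots\oplus\mathcal H_L$ is Euclidean, $f$ is convex and differentiable, and each $g_\ell$ is convex and possibly non-smooth. An *update rule* lists the blocks that are active at each iteration.

Briceño-Arias, Gonçalves, Lauga, Pustelnik and Riccietti [1] proved that block-coordinate forward-backward iterations converge under every parallel and essentially cyclic rule, even for non-convex Kurdyka–Łojasiewicz objectives. Such rules can favor some blocks and correlate successive choices. The purpose of this freedom is speed, and their experiments show a large gain. Their rates, however, do not distinguish a good rule from a bad one. We ask what accuracy a given rule makes possible, and which rule is best.

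**State-of-the-art on accelerated block methods.** When blocks are drawn independently at random, accelerated rates are known for general sampling probabilities [2, 3, 4]. These analyses do not apply to a prescribed order. Numerical worst-case computations indicate that accelerated coordinate descent loses its rate when it is run cyclically [5].

Specially designed accelerated methods exist for cyclic rules [6, 7], which visit all blocks equally often. The closest result with unequal frequencies is due to Kovalev, Gasnikov and Malinovsky [8]. For smooth strongly convex problems with two blocks, they obtain the optimal number of gradients in each block, using a rule chosen by their algorithm. Lower bounds are known for full gradients [9, 10], for block methods through separable examples [11], and for finite sums [12]. To our knowledge, no earlier result gives matching bounds as a function of an arbitrary update rule.

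**Multilevel algorithms for image reconstruction.** Multilevel methods replace many fine iterations by cheaper coarse ones. For wavelet penalties, they are block methods with a hierarchical rule [1, Section 4]. They perform well in practice, and the design of their rule is an active subject [13]. Yet the rate proved for multilevel FISTA [14] has the same order as that of FISTA [15].

**Contribution: the value of an update rule.** Our first contribution determines the minimax error of every rule up to an absolute constant (Theorem 3.5). In particular, suppose that block $\ell$ is visited at least once every $K_\ell$ iterations. The error after $T$ iterations is then at most

$$
\frac{64}{(T+1)^2}\Big(\sum_{\ell}K_\ell\, r_\ell\Big)^2 .
$$

For norm penalties and a start at zero, $r_\ell=\sqrt{\beta_\ell}\,\|\widehat x_\ell\|$, where $\beta_\ell$ is the Lipschitz constant of block $\ell$. Each block pays only for its own period.

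Our second contribution concerns the choice of the rule. Every rule can be replaced, at a constant loss, by a hierarchical one that visits no block more often. For images with $N$ pixels and regularity $\gamma\in(0,1)$, we find the best error achievable with oracle cost $C$:

| Rules | Minimax error, up to constants |
|---|---|
| All blocks at each iteration (e.g., FISTA) | $N^{2}/C^2$ |
| V-cycles, with any numbers of iterations per level | $N^{4/(2+\gamma)}/C^2$ |
| W-cycle, optimal among all rules | $N^{2-\gamma}/C^2$ |

The V-cycle, which is the usual choice in multilevel proximal methods, is therefore suboptimal in the worst case however it is tuned.

**Outline.** Section 2 defines $\Delta$ and the algorithm. Section 3 proves the two bounds and derives their consequences. Section 4 treats multilevel rules.

**Notations.** Vectors of $\mathcal H$ are bold and their blocks are plain. We write $g=\sum_\ell g_\ell$, and $\nabla_\ell f$ for the partial gradient in block $\ell$. We set

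$$
\operatorname{prox}_{\tau g_\ell}(x)=\operatorname*{argmin}_u\ \tau g_\ell(u)+\tfrac12\|u-x\|^2,\qquad
B(\mathbf y,\mathbf p)=f(\mathbf y)-f(\mathbf p)-\langle\nabla f(\mathbf p),\mathbf y-\mathbf p\rangle .
$$

For a sequence $(a_t)$ and a set of indices $G$, we write $a(G)=\sum_{t\in G}a_t$.

## 2 Block-coordinate forward-backward algorithm

### 2.1 State-of-the-art strategies

A rule is a sequence $\mathbb I=(\mathbb I^0,\dots,\mathbb I^{T-1})$ of subsets of $\{1,\dots,L\}$. We denote by $T_\ell$ the number of visits to block $\ell$. The algorithm of [1] sets

$$
x_\ell^{n+1}=\operatorname{prox}_{\tau_\ell^n g_\ell}\big(x_\ell^n-\tau_\ell^n\nabla_\ell f(\mathbf x^n)\big)\qquad(\ell\in\mathbb I^n)
$$

and leaves the other blocks unchanged. The rule is *hierarchical* if $\mathbb I^n=\{1,\dots,\ell_n\}$ for some levels $\ell_n\geq1$. To evaluate the rule itself, we allow more general ways of using it.

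**Definition 1 (Methods following a rule).** A method *follows* $\mathbb I$ if, at iteration $n$, it evaluates finitely many partial gradients $\nabla_\ell f$ with $\ell\in\mathbb I^n$, at points chosen before this iteration. It may then use $\operatorname{prox}_{\tau g_\ell}$ for these blocks. It returns a point after $T$ iterations.

It is a *span method* if, when $g=0$, every evaluation point and the output satisfy the following condition: for each $\ell$, $x_\ell-x_\ell^0$ lies in the span of the partial gradients already received for block $\ell$. A span method may be randomized.

### 2.2 Proposed setting

**Definition 2 (Gaps, clocks and mesh).** Cut $\{0,\dots,T\}$ between $n$ and $n+1$ whenever $\ell\in\mathbb I^n$. The resulting $T_\ell+1$ intervals are the *gaps* of block $\ell$. We denote their set by $\mathcal G_\ell$, and the gap containing $t$ by $G_\ell(t)$. The disjoint union of the $\mathcal G_\ell$ is $\mathcal G$.

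A *clock* is a probability vector $\theta=(\theta_0,\dots,\theta_T)$. For $r\in\mathbb R_{++}^L$, the *mesh* of the rule is

$$
\boxed{\ \Delta(\mathbb I,r)=\min_{\theta}\ \sum_{\ell=1}^L r_\ell\,h_\ell(\theta),\qquad
h_\ell(\theta)=\Big(\sum_{G\in\mathcal G_\ell}\theta(G)^3\Big)^{1/2}.\ }\tag{2}
$$

A clock assigns a duration to each index, and $h_\ell(\theta)$ is the root mean square duration of the gap containing a random instant. The program (2) is convex.

The mesh depends on the order of the visits as well as on their number. With two alternating blocks, $\Delta\le 2(r_1+r_2)/(T+1)$. If all visits to block 1 precede all visits to block 2, two gaps cover $\{0,\dots,T\}$, and $\Delta\ge2^{-3/2}\min(r_1,r_2)$ for every $T$.

**Parameters.** Fix $m\in\mathbb R_{++}^L$, and let $\theta$ attain the minimum in

$$
Q(m)=\min_\theta\ \sum_{\ell=1}^L\frac{h_\ell(\theta)^2}{m_\ell}.\tag{3}
$$

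Define

$$
M_\ell=16\,\beta_\ell m_\ell Q(m),\qquad
\pi_G=\frac{\theta(G)^2}{m_\ell Q(m)}\quad(G\in\mathcal G_\ell).
$$

Let $s_t=\sum_{j<t}\theta_j$ and $s_G=s_{\min G}$. Given a shift $\sigma\in[0,1/2]$, call a gap *early* if $|s_G-\sigma|<\theta(G)$. Choose $\sigma$ such that

$$
\sum_{G\in\mathcal G\text{ early}}\pi_G\le4 .\tag{4}
$$

Lemma 3.1 shows that this is possible. Set

$$
b_t=(s_t-\sigma)_+^2,\qquad a_t=b_{t+1}-b_t .
$$

A gap $G\in\mathcal G_\ell$ is *working* if $a(G)>0$ and it comes strictly after every early gap of block $\ell$. Set $\kappa_G=\beta_\ell a(G)/M_\ell$ for working gaps, and $\kappa_G=0$ for the others. Finally, let

$$
\kappa^t_\ell=\kappa_{G_\ell(t)},\qquad
\kappa^t=\sum_\ell\kappa_\ell^t,\qquad
\bar a_\ell^t=\sum_{j\in G_\ell(t),\ j\ge t}a_j,\qquad
\omega_t=b_t-\sum_\ell\kappa_\ell^t\bar a_\ell^t .
$$

All these scalars can be computed before the run.

**Iterations.** Start from $\mathbf v^0=\mathbf x^0\in\operatorname{dom}g$. For $t=0,\dots,T$, perform the following two steps.

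1. *Block updates*, for $t\ge1$. If $\ell\notin\mathbb I^{t-1}$, keep $v_\ell^t=v_\ell^{t-1}$. Otherwise, the gap $G=G_\ell(t)$ starts at $t$. If $G$ is not working, set $v_\ell^t=x_\ell^0$. If it is working, set
$$
v_\ell^t=\operatorname{prox}_{(\Lambda_G/M_\ell)g_\ell}\Big(x_\ell^0-\frac1{M_\ell}\Big[a(G)\nabla_\ell f(\mathbf x^t)+\sum_{G'\prec G}y_{G'}\Big]\Big).\tag{5}
$$
Here $G'\prec G$ runs over the earlier working gaps of block $\ell$, and $\Lambda_G=a(G)+\sum_{G'\prec G}a(G')$.

2. *Averaging*. Let $\mathbf q^{\ell,t}=\mathbf x^{\min G_\ell(t)}$ be the iterate stored at the start of the current gap of block $\ell$. Set
$$
\mathbf p^t=\frac{\mathbf v^t+\sum_\ell\kappa_\ell^t\,\mathbf q^{\ell,t}}{1+\kappa^t},\qquad
\mathbf x^{t+1}=\frac{\omega_t\mathbf x^t+a_t(1+\kappa^t)\,\mathbf p^t}{\omega_t+a_t(1+\kappa^t)},\tag{6}
$$
with the convention that $\mathbf x^{t+1}=\mathbf x^t$ if $a_t=0$.

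The output is $\mathbf x^{T+1}$. The vector $y_G$ accounts for the partial gradients over a completed gap $G\in\mathcal G_\ell$. We use two versions.

- *Quadratic $f$.* Take $y_G=\sum_{t\in G}a_t\nabla_\ell f(\mathbf p^t)$. Since $\nabla_\ell f$ is affine, the bracket in (5) equals
$$
\Lambda_G\,\nabla_\ell f\Big(\frac{a(G)\mathbf x^t+\sum_{G'\prec G}\sum_{j\in G'}a_j\mathbf p^j}{\Lambda_G}\Big).
$$
The method is deterministic and uses at most one partial gradient per visit.

- *General $f$.* Independently for each working gap, draw $t_G\in G$ with probabilities $a_t/a(G)$, and take $y_G=a(G)\nabla_\ell f(\mathbf p^{t_G})$. It is evaluated when (5) first needs it. The method uses at most two partial gradients per visit, and the block selection is still the prescribed one.

Both versions are span methods following $\mathbb I$.

## 3 Convergence and optimality of the proposed algorithm

### 3.1 Assumptions on the functions

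**Assumption 1.**

- **A1.** The function $f$ is convex and differentiable. For each $\ell$, $\nabla_\ell f$ is $\beta_\ell$-Lipschitz in $x_\ell$, with $\beta_\ell>0$, when the other blocks are fixed.
- **A2.** Each $g_\ell$ is proper, convex and lower semicontinuous.
- **A3.** Some minimizer $\widehat{\mathbf x}$ satisfies $\beta_\ell\|x_\ell^0-\widehat x_\ell\|^2+D_\ell\le r_\ell^2$ for every $\ell$, where
$$
D_\ell=g_\ell(x^0_\ell)-g_\ell(\widehat x_\ell)+\langle\nabla_\ell f(\widehat{\mathbf x}),x_\ell^0-\widehat x_\ell\rangle .
$$

Since $-\nabla_\ell f(\widehat{\mathbf x})\in\partial g_\ell(\widehat x_\ell)$, we have $D_\ell\ge0$. This term vanishes if $g_\ell=0$. It also vanishes if $x_\ell^0=0$ and $g_\ell$ is positively homogeneous, as for norms and positivity constraints.

Assumption A1 implies

$$
\|\nabla_\ell f(\mathbf y)-\nabla_\ell f(\mathbf p)\|^2\le2\beta_\ell B(\mathbf y,\mathbf p).\tag{7}
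$$

To see this, apply the descent lemma to the non-negative function $B(\cdot,\mathbf p)$, for a gradient step of size $1/\beta_\ell$ in block $\ell$ from $\mathbf y$.

### 3.2 Preliminaries on the update rules

The first lemma serves the upper bound and the second serves the lower bound. Both hold for every rule.

**Lemma 3.1 (Validity of the parameters).**

1. A shift satisfying (4) exists.
2. No working gap contains $0$, and $\omega_t\ge0$ whenever $a_t>0$.
3. Let $\alpha_\ell$ be the sum of $a(G)$ over the non-working gaps of block $\ell$. Then $\sum_\ell\beta_\ell\alpha_\ell/M_\ell\le1$.

*Proof.* The partial derivative of the objective of (3) in $\theta_t$ is $3\sum_\ell\theta(G_\ell(t))^2/m_\ell$. At a minimizer, these derivatives coincide on the support of $\theta$. Their $\theta$-average is $3Q(m)$. Hence

$$
\sum_\ell\pi_{G_\ell(t)}=1\quad\text{if }\theta_t>0,\qquad\text{and}\qquad\sum_{G\in\mathcal G}\pi_G\,\theta(G)=1 .\tag{8}
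$$

**1.** If $\sigma$ is uniform on $[0,1/2]$, a gap $G$ is early with probability at most $4\theta(G)$. By (8), the left side of (4) has mean at most $4$.

**2.** Let $G\in\mathcal G_\ell$ be working. Since $a(G)>0$, we have $\theta(G)>0$ and $s_G+\theta(G)>\sigma$. As $G$ is not early, it follows that $s_G-\sigma\ge\theta(G)$. In particular, $0\notin G$, and

$$
a(G)=\theta(G)\big(2(s_G-\sigma)+\theta(G)\big)\le3\,\theta(G)(s_G-\sigma).
$$

For $t\in G$, this gives

$$
\kappa_G\,\bar a_\ell^t\le\frac{\beta_\ell\, a(G)^2}{M_\ell}\le\frac9{16}\,\pi_G\, b_t .
$$

If $a_t>0$, then $\theta_t>0$, and (8) yields $\omega_t\ge7b_t/16$.

**3.** If block $\ell$ has no early gap, then $\alpha_\ell=0$. Otherwise, let $G$ be its last early gap. Then $\alpha_\ell\le b_{\max G+1}\le4\theta(G)^2$, so $\beta_\ell\alpha_\ell/M_\ell\le\pi_G/4$. Sum over $\ell$ and use (4). ∎

A *partition of unity* is a family $\phi=(\phi_G)_{G\in\mathcal G}$ of real functions on $\{0,\dots,T\}$ such that $\phi_G$ vanishes outside $G$ and $\sum_G\phi_G\equiv1$. We write $\delta_t\psi=\psi(t)-\psi(t-1)$, with $\psi(-1)=0$. For a probability vector $\rho$ with positive entries, set

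$$
\mathcal E_\ell(\phi,\rho)=\sum_{G\in\mathcal G_\ell}\sum_{t=0}^T\frac{(\delta_t\phi_G)^2}{\rho_t}.
$$

**Lemma 3.2 (Partitions of small energy).** Let $\Delta=\Delta(\mathbb I,r)$. There exist a partition of unity $\phi$ and a positive probability vector $\rho$ such that

$$
\mathcal E_\ell(\phi,\rho)\le\frac{25\,r_\ell^2}{2\Delta^2}\qquad(1\le\ell\le L).
$$

*Proof.* **Step 1: a weighted problem and its dual.** Fix $m\in\mathbb R^L_{++}$, and define

$$
\nu_t(\phi)=\Big(\sum_\ell m_\ell\sum_{G\in\mathcal G_\ell}(\delta_t\phi_G)^2\Big)^{1/2},\qquad
P=\min_\phi\sum_{t=0}^T\nu_t(\phi),
$$

where the minimum is over partitions of unity. This minimizes a norm over a non-empty affine set that does not contain zero. The minimum is therefore attained and positive. We claim that

$$
P^2\le12/Q(m).\tag{9}
$$

The optimality conditions at a minimizer $\phi$ provide numbers $u_{G,t}$ and multipliers $\lambda_t$ such that

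$$
\sum_\ell\sum_{G\in\mathcal G_\ell}\frac{u_{G,t}^2}{m_\ell}\le1\quad\text{for all }t,\qquad
\sum_{G,t}u_{G,t}\,\delta_t\phi_G=P,
$$

and

$$
u_{G,t}-u_{G,t+1}=\lambda_t\qquad(t\in G),
$$

where $u_{G,T+1}=0$. Summation by parts gives $\sum_t\lambda_t=P$.

Put $w_t=\sum_{j<t}\lambda_j$, so that $w_0=0$ and $w_{T+1}=P$. The quantity $u_{G,t}+w_t$ has a constant value $c_G$ for $\min G\le t\le\max G+1$. For each $t\le T$, the inequality

$$
\sum_\ell\frac{(y-c_{G_\ell(t)})^2}{m_\ell}\le1\tag{10}
$$

therefore holds at $y=w_t$ and at $y=w_{t+1}$. By convexity, it holds between these two values.

**Step 2: the multipliers define a clock.** Let $\bar w_t=\min(P,\max_{j\le t}w_j)$ and $\theta_t=(\bar w_{t+1}-\bar w_t)/P$. Then $\theta$ is a clock. If $\theta_t>0$, we have

$$
w_t\le\bar w_t<\bar w_{t+1}\le w_{t+1}.
$$

We may thus integrate (10) over $[\bar w_t,\bar w_{t+1}]$ and sum over $t$. Each gap $G$ contributes the integral of $(y-c_G)^2$ over an interval of length $P\theta(G)$. This integral is at least $P^3\theta(G)^3/12$. Hence

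$$
\frac{P^3}{12}\sum_\ell\frac{h_\ell(\theta)^2}{m_\ell}\le P,
$$

which proves (9). The Cauchy–Schwarz inequality gives $\Delta^2\le Q(m)\sum_\ell m_\ell r_\ell^2$, so

$$
P^2\le\frac{12}{\Delta^2}\sum_\ell m_\ell r_\ell^2 .\tag{11}
$$

**Step 3: all blocks at once.** Consider the set of $z\in\mathbb R^L$ for which some pair $(\phi,\rho)$ satisfies $z_\ell\ge\mathcal E_\ell(\phi,\rho)/r_\ell^2$ for all $\ell$. This set is upward closed. It is convex because each $\mathcal E_\ell$ is jointly convex. If the lemma fails, separation gives a probability vector $\zeta$ such that

$$
\sum_\ell\zeta_\ell\,\frac{\mathcal E_\ell(\phi,\rho)}{r_\ell^2}\ge\frac{25}{2\Delta^2}\qquad\text{for all }(\phi,\rho).\tag{12}
$$

For $\eta>0$, take $m_\ell=(\zeta_\ell+\eta)/r_\ell^2$ and the minimizer $\phi$ of Step 1. Take $\rho_t$ proportional to $\nu_t(\phi)+\eta$. The left side of (12) is then at most

$$
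\sum_t\frac{\nu_t(\phi)^2}{\rho_t}\le P\big(P+(T+1)\eta\big).
$$

By (11), $P^2\le12(1+L\eta)/\Delta^2$. This contradicts (12) for small $\eta$. ∎

### 3.3 Main result: the minimax error of a rule

**Proposition 3.3 (Upper bound).** Suppose that A1 and A2 hold, and let $\widehat{\mathbf x}$ be a minimizer. For every rule and every $m\in\mathbb R_{++}^L$, algorithm (5)–(6) satisfies

$$
\mathsf E\,\Psi(\mathbf x^{T+1})-\Psi(\widehat{\mathbf x})\le64\,Q(m)\sum_\ell m_\ell\big(\beta_\ell\|x^0_\ell-\widehat x_\ell\|^2+D_\ell\big).
$$

The expectation can be removed in the quadratic version.

*Proof.* Write $F=\Psi-\Psi(\widehat{\mathbf x})$ and $d_\ell=x_\ell^0-\widehat x_\ell$. By Lemma 3.1, the combinations in (6) are convex, so all points lie in $\operatorname{dom}g$.

**Step 1: a potential.** Set $E_{T+1}=b_{T+1}F(\mathbf x^{T+1})$ and, for $t\le T$,

$$
E_t=b_tF(\mathbf x^t)+\sum_\ell\kappa_\ell^t\bar a_\ell^t\big(F(\mathbf q^{\ell,t})-F(\mathbf x^t)\big)
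=\omega_tF(\mathbf x^t)+\sum_\ell\kappa_\ell^t\bar a_\ell^tF(\mathbf q^{\ell,t}).
$$

Then $E_0=0$. A gap that starts at $t+1$ contributes nothing to the first expression for $E_{t+1}$, since its stored point is $\mathbf x^{t+1}$. A gap that ends at $t$ has $\bar a_\ell^t=a_t$. Consequently,

$$
E_{t+1}=\big(\omega_t+a_t(1+\kappa^t)\big)F(\mathbf x^{t+1})+\sum_\ell\kappa_\ell^t(\bar a_\ell^t-a_t)F(\mathbf q^{\ell,t}).
$$

The convexity of $F$ and (6) give

$$
E_{t+1}-E_t\le a_t\Big[(1+\kappa^t)F(\mathbf p^t)-\sum_\ell\kappa_\ell^tF(\mathbf q^{\ell,t})\Big],
$$

where both sides vanish if $a_t=0$.

By (6), we have $\mathbf p^t+\sum_\ell\kappa_\ell^t(\mathbf p^t-\mathbf q^{\ell,t})=\mathbf v^t$. The part of the bracket that involves $f$ is therefore exactly

$$
\langle\nabla f(\mathbf p^t),\mathbf v^t-\widehat{\mathbf x}\rangle-B(\widehat{\mathbf x},\mathbf p^t)-\sum_\ell\kappa_\ell^tB(\mathbf q^{\ell,t},\mathbf p^t).
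$$

By convexity, the part that involves $g$ is at most $g(\mathbf v^t)-g(\widehat{\mathbf x})$. Summing over $t$, we obtain

$$
b_{T+1}F(\mathbf x^{T+1})\le\sum_{G\in\mathcal G}\Gamma_G-S_0-\sum_\ell S_\ell ,\tag{13}
$$

where

$$
S_0=\sum_ta_tB(\widehat{\mathbf x},\mathbf p^t),\qquad
S_\ell=\sum_ta_t\kappa_\ell^tB(\mathbf q^{\ell,t},\mathbf p^t),
$$

and, for $G\in\mathcal G_\ell$,

$$
\Gamma_G=\sum_{t\in G}a_t\Big[\langle\nabla_\ell f(\mathbf p^t),v_\ell^t-\widehat x_\ell\rangle+g_\ell(v_\ell^t)-g_\ell(\widehat x_\ell)\Big].
$$

**Step 2: non-working gaps.** On these gaps, $v_\ell^t=x_\ell^0$. Suppose that $\alpha_\ell>0$, since otherwise they contribute nothing. By Young's inequality and (7), the bracket in $\Gamma_G$ satisfies

$$
\langle\nabla_\ell f(\mathbf p^t)-\nabla_\ell f(\widehat{\mathbf x}),d_\ell\rangle+D_\ell
\le\frac{\beta_\ell\alpha_\ell}{M_\ell}B(\widehat{\mathbf x},\mathbf p^t)+\frac{M_\ell}{2\alpha_\ell}\|d_\ell\|^2+D_\ell .
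$$

Multiply by $a_t$ and sum. Lemma 3.1(3), which also implies $\alpha_\ell\le M_\ell/\beta_\ell$, gives

$$
\sum_{G\text{ non-working}}\Gamma_G\le S_0+\sum_\ell M_\ell\Big(\frac{\|d_\ell\|^2}2+\frac{D_\ell}{\beta_\ell}\Big).\tag{14}
$$

**Step 3: working gaps.** Fix $\ell$, and list its working gaps in order as $G^1,\dots,G^k$. Let $v_i$ and $\mathbf q_i$ be the constant values of $v_\ell^t$ and $\mathbf q^{\ell,t}$ on $G^i$. Put $y_i=y_{G^i}$ and $\tilde y_i=a(G^i)\nabla_\ell f(\mathbf q_i)$, and define

$$
H_i(v)=\frac{M_\ell}2\|v-x_\ell^0\|^2+\sum_{j\le i}\big[\langle y_j,v\rangle+a(G^j)g_\ell(v)\big].
$$

By (5), $v_i$ minimizes the $M_\ell$-strongly convex function $H_i+\langle\tilde y_i-y_i,\cdot\rangle$. For every $v$, we thus have

$$
H_i(v)\ge H_i(v_i)+\langle y_i-\tilde y_i,v-v_i\rangle+\frac{M_\ell}2\|v-v_i\|^2
\ge H_i(v_i)-\frac{\|y_i-\tilde y_i\|^2}{2M_\ell}.
$$

Moreover, $H_i(v_i)\ge\min H_{i-1}+\langle y_i,v_i\rangle+a(G^i)g_\ell(v_i)$. Telescoping, with $\min H_0=0$ and $\min H_k\le H_k(\widehat x_\ell)$, yields

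$$
\sum_i\Big[\langle y_i,v_i-\widehat x_\ell\rangle+a(G^i)\big(g_\ell(v_i)-g_\ell(\widehat x_\ell)\big)\Big]
\le\frac{M_\ell}2\|d_\ell\|^2+\sum_i\frac{\|y_i-\tilde y_i\|^2}{2M_\ell}.\tag{15}
$$

In the quadratic version, the left side equals $\sum_i\Gamma_{G^i}$. In the general version, $v_i$, $\mathbf q_i$ and $(\mathbf p^t)_{t\in G^i}$ depend only on the draws of gaps that end before $\max G^i$. They are independent of $t_{G^i}$, so the same equality holds in expectation.

In both versions,

$$
\mathsf E\|y_i-\tilde y_i\|^2\le a(G^i)\sum_{t\in G^i}a_t\,\mathsf E\|\nabla_\ell f(\mathbf p^t)-\nabla_\ell f(\mathbf q_i)\|^2 .
$$

This is Jensen's inequality in the quadratic version, and an equality in the general one. By (7) and the definition of $\kappa_G$, the last sum in (15) has expectation at most $\mathsf ES_\ell$. Hence

$$
\mathsf E\sum_{G\text{ working}}\Gamma_G\le\sum_\ell\Big(\frac{M_\ell}2\|d_\ell\|^2+\mathsf ES_\ell\Big).\tag{16}
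$$

**Step 4: conclusion.** Inserting (14) and (16) into (13) gives

$$
b_{T+1}\,\mathsf EF(\mathbf x^{T+1})\le\sum_\ell M_\ell\big(\|d_\ell\|^2+D_\ell/\beta_\ell\big).
$$

The result follows from $b_{T+1}=(1-\sigma)^2\ge1/4$ and the definition of $M_\ell$. ∎

**Proposition 3.4 (Lower bound).** Fix a rule $\mathbb I$ and $\beta,r\in\mathbb R_{++}^L$. There is a least squares problem satisfying Assumption 1, with $g=0$ and $\mathbf x^0=0$, on which every span method following $\mathbb I$ has error at least $\Delta(\mathbb I,r)^2/50$.

For every deterministic method following $\mathbb I$ with at most $Z$ evaluations, the same bound holds on some such problem with blocks of dimension $T+Z+2$.

*Proof.* **Step 1: the problem.** Take $(\phi,\rho)$ from Lemma 3.2, and set $c=\Delta^2/25$. Let $\mathcal H_\ell=\bigoplus_{G\in\mathcal G_\ell}\mathbb R^G$. We view each component $x_G$ as a function on $\{0,\dots,T\}$ that vanishes outside $G$, and we use the Euclidean norm

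$$
\|x_\ell\|^2=\frac{2c}{\beta_\ell}\sum_{G\in\mathcal G_\ell}\sum_{t=0}^T\frac{(\delta_tx_G)^2}{\rho_t}.
$$

The summands $\mathbb R^G$ are mutually orthogonal. Define

$$
\Phi_{\mathbf x}=\sum_{G\in\mathcal G}x_G,\qquad
f(\mathbf x)=\frac c2\sum_{t=0}^T\frac{(\delta_t\Phi_{\mathbf x}-\mathbf 1_{t=0})^2}{\rho_t}.
$$

For each $t$, at most two gaps of block $\ell$ have $\delta_tx_G\ne0$. The Hessian form of $f$ on $\mathcal H_\ell$ is therefore at most $\beta_\ell\|x_\ell\|^2$, which proves A1.

The point $\widehat{\mathbf x}=\phi$ has $f(\widehat{\mathbf x})=0$. It also satisfies $\beta_\ell\|\widehat x_\ell\|^2=2c\,\mathcal E_\ell(\phi,\rho)\le r_\ell^2$, which proves A3.

**Step 2: span methods.** Let $\mathcal V_n$ be the sum of the spaces $\mathbb R^G$ with $\max G<n$. We show by induction that all points available before iteration $n$ lie in $\mathcal V_n$. This is clear for $n=0$.

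If $\mathbf x\in\mathcal V_n$, then $\Phi_{\mathbf x}(t)=0$ for $t\ge n$. The derivative of $f$ at $\mathbf x$ thus vanishes along each $\mathbb R^G$ with $\min G>n$. If $\ell\in\mathbb I^n$, a gap of block $\ell$ ends at $n$. Every gap of that block with $\min G\le n$ then has $\max G\le n$. Hence $\nabla_\ell f(\mathbf x)\in\mathcal V_{n+1}$, which completes the induction.

The output $\mathbf x$ lies in $\mathcal V_T$, so $\Phi_{\mathbf x}(T)=0$ and

$$
\sum_t(\delta_t\Phi_{\mathbf x}-\mathbf 1_{t=0})=-1 .
$$

Since $\sum_t\rho_t=1$, the Cauchy–Schwarz inequality gives $f(\mathbf x)\ge c/2=\Delta^2/50$.

**Step 3: deterministic methods.** Use the function $f(U_1^*x_1,\dots,U_L^*x_L)$, where the isometries $U_\ell:\mathcal H_\ell\to\mathbb R^{T+Z+2}$ are built during the run.

Fix $U_\ell$ on $\mathbb R^G$ once the evaluation points of iteration $\max G$ are known. If $\max G=T$, wait until the output is known. Choose its range orthogonal to the ranges already fixed and to the $\ell$-th blocks of all points seen so far. There is enough room because $\dim\mathcal H_\ell=T+1$.

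The evaluation points of iteration $n$ then pull back to $\mathcal V_n$. By Step 2, the answers involve only parts of the isometries that have already been fixed, so they agree with the final function. The output pulls back to $\mathcal V_T$, and the bound follows. ∎

**Theorem 3.5 (Minimax error of an update rule).** Let $\mathbb I$ be any update rule, and let $\beta,r\in\mathbb R^L_{++}$. Then

$$
\frac{\Delta(\mathbb I,r)^2}{50}\ \le\
\inf_{\text{methods}}\ \sup_{\text{problems}}\ \mathsf E\big[\Psi(\mathbf x^{\rm out})-\min\Psi\big]
\ \le\ 64\,\Delta(\mathbb I,r)^2 .
$$

The infimum is over span methods following $\mathbb I$. The supremum is over problems of any finite dimension that satisfy Assumption 1.

The same bounds hold when $f$ is required to be quadratic. In that case, the upper bound is attained by a deterministic method using at most one partial gradient and one proximity operator per visit.

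*Proof.* The lower bound is Proposition 3.4. For the upper bound, let $\theta^*$ minimize (2), and take $m_\ell=h_\ell(\theta^*)/r_\ell$. Then $Q(m)\le\Delta$ and $\sum_\ell m_\ell r_\ell^2=\Delta$. Apply Proposition 3.3. ∎

The proof has three components, which relate to earlier work as follows.

1. **Prediction in each block.** Inequality (15) is the usual bound for optimistic online learning [16]. Its use for acceleration follows [17], and is related to the primal-dual view of [18]. Here each block runs its own prediction scheme on its own gaps.
2. **One stored point per block.** Averaging with a stored point appears in [19], and mixtures of delayed iterates appear in the multi-timescale methods of [20]. The new element is identity (8). It lets all stored points share the weight $b_t$, however irregular the rule is.
3. **A chain adapted to the rule.** Quadratic chains and resisting rotations are classical [9, 10]. Hiding links in components that have not been queried is an idea of [12]. The new element is Lemma 3.2, which shows that constructing such a chain is dual to choosing a clock.

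### 3.4 Some consequences

**Corollary 3.6 (Visit counts and periods).** Every rule satisfies

$$
\Delta(\mathbb I,r)\ge\sum_\ell\frac{r_\ell}{T_\ell+1}.\tag{17}
$$

If each block $\ell$ is active at least once in any $K_\ell$ consecutive iterations, then

$$
\Delta(\mathbb I,r)\le\frac1{T+1}\sum_\ell K_\ell\, r_\ell .\tag{18}
$$

*Proof.* By convexity, a sum of cubes of $T_\ell+1$ non-negative numbers with total one is at least $(T_\ell+1)^{-2}$. This proves (17). Under the second hypothesis, each gap of block $\ell$ has at most $K_\ell$ elements. The uniform clock then gives $h_\ell\le K_\ell/(T+1)$. ∎

Given integers $k_\ell\ge0$, let $k=\max_\ell k_\ell$. The *dyadic rule* has length $T=2^k-1$ and activates block $\ell$ at iteration $n$ when $2^{k-k_\ell}$ divides $n+1$. It is hierarchical once the blocks are sorted by decreasing $k_\ell$. It visits block $\ell$ exactly $2^{k_\ell}-1$ times, and the uniform clock gives $h_\ell=2^{-k_\ell}$.

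**Corollary 3.7 (Hierarchical rules are optimal).** For every rule $\mathbb I$, there is a dyadic rule $\mathbb I'$ that visits no block more often than $\mathbb I$ and satisfies

$$
\Delta(\mathbb I',r)\le2\,\Delta(\mathbb I,r)\qquad\text{for all }r .
$$

*Proof.* Take $k_\ell=\lfloor\log_2(T_\ell+1)\rfloor$ and use (17). ∎

**Corollary 3.8 (Linear convergence).** Suppose that A1 and A2 hold, and that for all $\mathbf x$,

$$
\Psi(\mathbf x)-\Psi(\widehat{\mathbf x})\ge\frac12\sum_\ell\mu_\ell\|x_\ell-\widehat x_\ell\|^2,\qquad0<\mu_\ell\le\beta_\ell .
$$

With a suitable dyadic rule, one run of the algorithm halves the expected error and visits block $\ell$ at most $40\sqrt{L\beta_\ell/\mu_\ell}$ times.

*Proof.* Take $m_\ell=\mu_\ell/\beta_\ell$, and let $k_\ell$ be the least integer with $4^{k_\ell}\ge384L/m_\ell$. Then $Q(m)\le1/384$, and the numbers of visits are as stated.

The convexity of $f$ gives $\sum_\ell D_\ell\le\Psi(\mathbf x^0)-\Psi(\widehat{\mathbf x})$. The sum in Proposition 3.3 is therefore at most three times the initial error, and $3\cdot64/384=1/2$. ∎

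Restarting the algorithm thus separates the complexities of any number of blocks, including in the presence of non-smooth terms.

## 4 Multilevel forward-backward: which cycle to use

### 4.1 Multiresolution model

Consider the wavelet deblurring problem

$$
\min_{\mathbf x}\ \frac12\|\mathrm A\mathrm D^*\mathbf x-\mathbf z\|^2+\sum_{\ell=1}^L\lambda_\ell\|x_\ell\|_1 .
$$

Here $\mathrm D$ is an orthonormal wavelet transform, $\|\mathrm A\|\le1$, and the image has $N=4^L$ pixels. Block $1$ is the coarsest scale and block $L$ is the finest.

Starting from zero, we may take $\beta_\ell=1$, and $D_\ell=0$. We assume the Besov-type decay

$$
\|\widehat x_\ell\|\le r_\ell:=2^{-\gamma\ell},\qquad0<\gamma<1 .
$$

The value $\gamma=1/2$ is typical of images with edges [21]. Worst cases below are taken over all problems with quadratic $f$ that satisfy Assumption 1 with these constants.

A visit to block $\ell$ is charged $4^\ell$, in proportion to the size of its grid. The *cost* of a rule is thus $\sum_\ell4^\ell T_\ell$. Appendix A discusses the remaining arithmetic.

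### 4.2 V-cycles and W-cycles

A *V-cycle rule* is a hierarchical rule that starts at level $L$ and has the following shape. Between two consecutive iterations at level $L$, and after the last one, the level $\ell_n$ is first non-increasing and then non-decreasing. The numbers of iterations may vary freely with the level and the cycle.

The *W-cycle rule* activates block $\ell$ when $2^{\ell-1}$ divides $n$.

**Theorem 4.1.** Let $C\ge4N$. Up to factors depending only on $\gamma$, the least mesh among rules of cost at most $C$ is:

1. $N/C$ for rules that activate all blocks at each iteration;
2. $N^{2/(2+\gamma)}/C$ for V-cycle rules, and a rule using only two levels attains it;
3. $N^{1-\gamma/2}/C$ for arbitrary rules, and the W-cycle attains it.

By Theorem 3.5, the minimax errors have the order of the squares of these quantities.

*Proof.* **1.** By (17) and (18), $\Delta=\sum_\ell r_\ell/(T+1)$. Each iteration costs between $N$ and $4N/3$.

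**2.** Let $i=\lceil2L/(2+\gamma)\rceil\le L$. Then $4^i$ and $r_iN$ both have order $N^{2/(2+\gamma)}$.

In a V-cycle rule, the iterations with $\ell_n<i$ form at most $T_L$ intervals. Block $i$ therefore has at most $T_L\le C/N$ gaps that are not singletons. It has at most $T_i+1\le2C/4^i$ singleton gaps.

Any clock puts mass at least $1/2$ on one of these two families. In the first case, $h_i\ge2^{-3/2}/T_L$. In the second case, $h_1\ge2^{-3/2}/(T_i+1)$, because all gaps of block $1$ are singletons. Thus

$$
\Delta\ge2^{-3/2}\min\Big(\frac{r_iN}{C},\frac{r_14^i}{2C}\Big)\gtrsim\frac{N^{2/(2+\gamma)}}C .
$$

Conversely, follow each fine iteration by $4^{L-i}-1$ iterations at level $i$. One such cycle costs at most $8N/3$, so we can run $k=\lfloor3C/(8N)\rfloor\ge1$ cycles. Inequality (18) gives

$$
\Delta\le\frac1k\Big(4^{i-L}\sum_{\ell\le i}r_\ell+\sum_{\ell>i}r_\ell\Big)\lesssim\frac{4^i+r_iN}C .
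$$

**3.** By (17), every rule satisfies $\Delta\ge r_L/(T_L+1)\ge N^{1-\gamma/2}/(2C)$.

The W-cycle with $T=k2^{L-1}$ has $T_\ell=k2^{L-\ell}$ and costs at most $2kN$. With $k=\lfloor C/(2N)\rfloor$, inequality (18) gives

$$
\Delta\le\frac1k\sum_\ell2^{\ell-L}\,2^{-\gamma\ell}\lesssim\frac{2^{-\gamma L}}k\lesssim\frac{N^{1-\gamma/2}}C .\qquad∎
$$

A natural target accuracy is $r_L^2=N^{-\gamma}$, which bounds the error caused by discarding the finest scale. The W-cycle reaches it with a number of fine iterations that is independent of the resolution, at total cost $O(N)$. This holds for every blur and all weights $\lambda_\ell\ge0$. Over the problem class, single-level methods need a cost of order $N^{1+\gamma/2}$, and V-cycles need a cost of order $N^{1+\gamma^2/(4+2\gamma)}$.

## 5 Conclusion

For convex composite problems, the convex program (2) determines the minimax error of any prescribed update rule, and algorithm (5)–(6) attains it up to an absolute constant. Giving priority to some blocks pays off when their visits are interleaved with those of the other blocks. The W-cycle does this at all scales at once, which no V-cycle can do.

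Two questions remain open here. First, for non-quadratic $f$, the algorithm draws one past evaluation point at random per visit. We do not know whether a deterministic method can attain the same bound with a bounded number of gradients per visit. Second, the hard problem depends on the rule. The lower bound therefore does not cover rules that are adapted to the iterates or drawn after the problem is fixed.

## Appendix A Implementation details for hierarchical rules

The theorems count oracle calls. This appendix, which is not used in the proofs, describes how to avoid full-size operations during coarse iterations when $f$ is quadratic.

The algorithm stores $2L+2$ vectors: $\mathbf x^t$, $\mathbf v^t$, the $L$ points $\mathbf q^{\ell,t}$, and one running sum of the $a_t\mathbf p^t$ for each block. Apart from (5), it only forms linear combinations of these vectors with scalar coefficients.

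While the levels above $\ell$ are inactive, the fine parts of the stored vectors are therefore transformed by a square matrix of size $2L+2$. It suffices to update this matrix, and to apply it at the next visit to a finer level.

At the start of such a period, one also computes the contribution of each stored fine part to the gradient on the levels up to $\ell$. These vectors play the role of the first-order coherence term of [1, Section 4], with one term for each stored vector.

Applied recursively, this procedure makes an iteration at level $\ell$ use polynomially many (in $L$) vector operations and applications of the restriction of $\mathrm D\mathrm A^*\mathrm A\mathrm D^*$ to the levels up to $\ell$. For a periodic blur and periodized wavelets, that restriction is a convolution in the scaling basis, so it can be applied by FFT in $O(\ell\,4^\ell)$ operations. After precomputation, the arithmetic cost then exceeds the cost of Section 4 by a factor polynomial in $\log N$.
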